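\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\opt}{\mathrm{OPT}}

\title{A charging argument for inoculation in bounded degree graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the inoculation game, each node of a connected $n$-node graph either pays $C$ for protection or risks losing $L$ to an infection that spreads from a random node. DiCicco, Poskanzer and Reichman proved that the price of anarchy (PoA) is $O(\sqrt{n\Delta})$, where $\Delta$ is the maximum degree, and that this is tight for fixed $C\geq L$. We give simpler proofs of both statements. The bound $1+\sqrt{n\Delta}$ follows from dividing the price of each inoculation among nearby nodes, with no convexity or optimization. The matching example is a tree, constructed in the same way for all $2\leq\Delta<n$. A short additional argument shows that this tree is also a matching example for fixed $0<C<L$.
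\end{abstract}

\section{Introduction}

A member of a network who buys protection against a virus also shields others, who pay nothing for the service. Selfish agents may therefore buy much less protection than would be best for the network. The resulting loss is measured by the \emph{price of anarchy} (PoA), which compares the most expensive Nash equilibrium with the cheapest outcome.

Aspnes, Chang and Yampolskiy~\cite{ACY} modeled this situation by the \emph{inoculation game}, and showed that its PoA is linear in $n$ on the $n$-node star. Since this example relies on one node with very many neighbors, it is natural to ask what happens when degrees are limited. The main theorem of DiCicco, Poskanzer and Reichman~\cite{DPR} gives the answer: on connected graphs of maximum degree $\Delta$ the PoA is $O(\sqrt{n\Delta})$, and this order is attained when the costs are fixed and protection costs at least as much as infection.

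We prove both halves of this theorem directly from the definitions, and add one extension.
\begin{itemize}
\item For the upper bound, we redistribute the cost of an arbitrary outcome so that every node carries a sufficient share. This replaces the minimization carried out in~\cite{DPR}.
\item For the lower bound, we build a tree that is too large and take a subtree of the required size. No regular graph is needed, and no divisibility question arises.
\item We show that the same tree gives the lower bound for all fixed positive costs. The proofs of the main theorem do not depend on this step.
\end{itemize}

\subsection{Preliminaries}

The model is that of~\cite{ACY}. As in~\cite{DPR}, the graph $G$ is always \emph{connected}. It has $n\geq 2$ nodes.

\subsubsection{Inoculation game}

\begin{definition}[Inoculation game]
Let $C,L>0$. Each node $i$ of $G$ chooses a probability $a_i$ and, independently of the others, inoculates with that probability. Inoculated nodes are \emph{secure} and pay $C$. The other nodes induce the \emph{attack graph}. A uniformly random node of $G$ is then attacked. If it is insecure, every node in its component of the attack graph pays $L$. The \emph{cost} of the profile $(a_1,\dots,a_n)$ is the expected total payment. The profile is \emph{pure} if every $a_i$ is $0$ or $1$.
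\end{definition}

From now on, payments are taken in expectation, and a \emph{component} is a component of the attack graph. Thus, in a pure profile, a node in a component of size $m$ pays $Lm/n$.

\subsubsection{Nash equilibria and price of anarchy}

\begin{definition}[Nash equilibrium]
A profile is a \emph{Nash equilibrium} if each $a_i$ minimizes the payment of node $i$, given the choices of the other nodes.
\end{definition}

The payment of node $i$ is affine in $a_i$, so only deviations to $0$ and $1$ need to be checked.

\begin{definition}[Price of anarchy]
Let $\opt(G)$ be the least cost of a profile. Then $\poa(G)$ is the largest cost of a Nash equilibrium, pure or not, divided by $\opt(G)$.
\end{definition}

The cost of any profile is an average of costs of pure profiles, so some pure profile has cost $\opt(G)$.

\subsection{Summary of results}

We state the results here, each with an indication of why it holds. The full proofs are in Sections~\ref{sec:degree} and~\ref{sec:costs}.

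\subsubsection{Bounding the PoA by the maximum degree}

The first two statements are explicit forms of Theorems~3 and~4 of~\cite{DPR}.

\begin{theorem}
\label{th:upper}
For all $C,L>0$, every connected $n$-node graph $G$ of maximum degree $\Delta$ satisfies
\[
\poa(G)\leq 1+\sqrt{n\Delta}.
\]
\end{theorem}

\begin{proof}[Proof Idea.]
A node in a large component already pays enough through its risk of infection. A node in a small component can be charged for part of an inoculation next to that component, and few nodes are charged for the same inoculation.
\end{proof}

\begin{theorem}
\label{th:lower}
For all integers $2\leq\Delta<n$, there is an $n$-node tree $T$ of maximum degree exactly $\Delta$ such that, for all $C\geq L>0$,
\[
\poa(T)\geq \frac{L}{2C+4L}\sqrt{n\Delta}.
\]
\end{theorem}

\begin{proof}[Proof Idea.]
Take about $\sqrt{n/\Delta}$ centers, attach to each of them $\Delta$ paths of about $\sqrt{n/\Delta}$ nodes, and link these pieces in a row. Securing the centers is cheap, but securing nobody is an equilibrium.
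\end{proof}

When $C$ and $L$ are constants, as they are in~\cite{DPR}, this bound is $\Omega(\sqrt{n\Delta})$. The condition $n>\Delta$ is weaker than the condition $n\geq 4\Delta-2$ used there. Requiring $\Delta\geq2$ excludes only the single edge.

\subsubsection{The lower bound for cheaper inoculation}

\begin{theorem}
\label{th:costs}
If $0<C\leq L$, then every connected $n$-node graph has a pure Nash equilibrium of cost at least $C^2n/(4L)$. For these costs and $2\leq\Delta<n$, the tree $T$ constructed for Theorem~\ref{th:lower} satisfies
\[
\poa(T)\geq \frac{C^2}{24L^2}\sqrt{n\Delta}.
\]
\end{theorem}

\begin{proof}[Proof Idea.]
Start with one insecure component, as large as its members will tolerate, and complete it greedily to an equilibrium.
\end{proof}

\subsection{Related work}

The fact that an equilibrium costs at most $\min\{C,L\}n$ goes back to~\cite{ACY}. So do the description of pure equilibria by the threshold $Cn/L$ and their greedy construction. We use these in Section~\ref{sec:costs}, adding only the choice of a starting set. As reported in~\cite{DPR}, the bound $\sqrt{n\Delta}$ was stated without proof by Chen, David and Kempe~\cite{CDK}. Bounds in other settings include $\Theta(n^{1/3})$ for the grid with fixed costs~\cite{MSW}, and $\Delta+1$ when the infection travels only one step~\cite{KRSS}.

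The closest work is~\cite{DPR}, which contains the only earlier proof we know; our comparisons refer to its April 2023 version. Its upper bound writes the infection cost as a sum of squared component sizes, equalizes the sizes by convexity, and bounds the number of components. It then minimizes the resulting function of the number of secure nodes, treating the case of no secure node separately. We retain one observation from that proof, namely that a secure node borders at most $\Delta$ components. The sum of squares, the convexity step, the minimization and the separate case all disappear. This loses a factor less than $2$ in the implied constant, which Remark~\ref{rem:constant} recovers.

The lower bound of~\cite{DPR}, whose proof its authors credit to a reviewer's suggestion, subdivides a $\Delta$-regular graph on $2\sqrt{n/\Delta}$ nodes. The idea of using about $\sqrt{n/\Delta}$ hubs separated by paths of about that length comes from there. To carry out that construction for general $n$ and $\Delta$, one must round the number of hubs, supply a connected regular graph (with parallel edges once $\Delta^3\geq4n$), and adjust the path lengths to reach exactly $n$ nodes. Passing to a subtree leaves us with a single ceiling.

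Dividing the price of an inoculation among its beneficiaries was studied by Collins~\cite{Collins}. He makes such payments part of the players' strategies, and on the cycle lets the nodes share equally the price of the nearest inoculation. We use a similar division on an arbitrary connected graph, purely as bookkeeping in the original game.

\section{PoA and the maximum degree}
\label{sec:degree}

The two proofs below are independent of each other.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:upper}}]
Let $\mu=\min\{C,L\}$ and $s=\sqrt{n\Delta}$. A node pays $C$ if it inoculates and at most $L$ if it does not, so in an equilibrium every node pays at most $\mu$. It therefore suffices to redistribute the payments of an optimal pure profile so that every node pays at least $\mu/(1+s)$.

Call a component \emph{small} if it has fewer than $\sqrt{n/\Delta}$ nodes. Split the payment of each secure node equally among itself and the nodes of the small components adjacent to it. It is split at most $1+\Delta\sqrt{n/\Delta}=1+s$ ways, so each share is at least $C/(1+s)$.

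A small component is not all of $G$, so by connectivity it is adjacent to a secure node. Hence any node left without a share lies in a component of size at least $\sqrt{n/\Delta}$, and already pays at least $L\sqrt{n/\Delta}\,/\,n=L/s$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:lower}}]
Let $k=\lceil\sqrt{n/\Delta}\,\rceil\leq 2\sqrt{n/\Delta}$. A \emph{spider} consists of a center joined to one end of each of $\Delta$ disjoint $k$-node paths, its \emph{legs}. Place $k$ spiders in a row, and join the tip of the last leg of each spider to the tip of the first leg of the next. This gives a tree of maximum degree $\Delta$ with more than $\Delta k^2\geq n$ nodes. Starting from one center and its $\Delta$ neighbors, grow a subtree $T$ one node at a time until it has $n$ nodes.

Secure the centers that lie in $T$. There are at most $k$ of them, and every component lies within two legs, so every other node pays at most $2Lk/n$. Thus, for all $C,L>0$,
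\begin{equation}
\label{eq:opt}
\opt(T)\leq Ck+2Lk\leq(2C+4L)\sqrt{n/\Delta}.
\end{equation}
If nobody inoculates, every node pays $L$. When $C\geq L$ this is an equilibrium, and dividing its cost $Ln$ by the bound in~\eqref{eq:opt} gives the theorem.
\end{proof}

\begin{remark}
\label{rem:constant}
The upper bound in~\cite{DPR} is stated only up to a constant, but the minimization there yields $\poa(G)\leq\rho$, where $\rho=(1+\sqrt{1+n\Delta})/2$. This value can also be obtained one component at a time. Since $4\rho(\rho-1)=n\Delta$, the AM--GM inequality gives
\[
m\leq \rho\,\frac{m^2}{n}+\frac{\rho-1}{\Delta}\qquad\text{for all } m\geq 0.
\]
A pure profile with $\gamma\geq1$ secure nodes has at most $\gamma\Delta$ components. Summing over their sizes $m_j$ and adding $\gamma$ gives $n\leq\rho\,(\gamma+\sum_j m_j^2/n)$. Its cost $C\gamma+L\sum_j m_j^2/n$ is therefore at least $\min\{C,L\}n/\rho$. The same bound holds for $\gamma=0$, when the cost is $Ln$. Hence $\poa(G)\leq\rho$.
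\end{remark}

\section{Existence of expensive equilibria}
\label{sec:costs}

The assumption $C\geq L$ was used only to find an equilibrium of linear cost. We now find one in the remaining case.

\begin{proof}[\textbf{Proof of Theorem~\ref{th:costs}}]
Let $t=Cn/L\leq n$. If $t<1$, then $C<L/n$, so securing every node is an equilibrium. It costs $Cn\geq C^2n/(4L)$.

If $t\geq1$, choose a connected set $W$ of $\lfloor t\rfloor\geq t/2$ nodes. Extend it to an inclusion-maximal set $U$ whose induced components all have size at most $t$, and secure the nodes outside $U$. A node of $U$ pays at most $Lt/n=C$, so it gains nothing by inoculating. By maximality, a secure node that gave up its protection would lie in a component of size greater than $t$, and would pay more than $C$. This profile is therefore an equilibrium, and the nodes of $W$ alone pay at least
\[
\frac{L|W|^2}{n}\geq\frac{Lt^2}{4n}=\frac{C^2n}{4L}.
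\]
Finally, for $C\leq L$ the bound~\eqref{eq:opt} gives $\opt(T)\leq6L\sqrt{n/\Delta}$, and the second assertion follows.
\end{proof}

\end{document}
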